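\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\lo}{\underline\alpha}
\newcommand{\hi}{\overline\alpha}
\newcommand{\mm}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}

\begin{document}
\title[A conservation law for the risk aversion of an insurer]{A conservation law for the risk aversion of a long-horizon insurer with default risk under a stochastic volatility model}
\author{Claude}
\date{Autonomous unpublished manuscript}
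\maketitle

\noindent\textbf{Abstract:} We consider an insurer who buys reinsurance and trades a defaultable bond and a stock with mean-reverting stochastic volatility. The utility function is arbitrary, except that its absolute risk aversion $A$ lies between two positive constants. Premiums and claims are stationary in units of the bank account, and the claim sizes fill an interval starting at zero. We prove that, for a long horizon $T$ and all but a vanishing fraction of initial reserves $y$, every nearly optimal strategy starts out close to the explicit strategy of an exponential utility. Its parameter $\mathsf A(T,y)$ is the entropy solution of a conservation law $\mathsf A_T=\kappa(\mathsf A)_y$ with initial datum $A$ and an explicit flux $\kappa$. Rarefaction waves give a strategy that does not depend on the utility. Shocks can make the insurer buy more reinsurance when its price rises. At a standing shock, for unbounded claims and utilities comparable to a sum of two exponentials, no exponential strategy is a limit of nearly optimal ones.

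\section{Introduction}

Browne (1995) solved the investment problem of an insurer with exponential utility, and Yang and Zhang (2005) allowed jumps in the reserve. Badaoui and Fern\'andez (2013) added stochastic volatility, and Zhu et al.\ (2015) a defaultable bond. Yao and Yang (2017) combined both features with excess-of-loss reinsurance, for a bounded Sharpe ratio and a factor uncorrelated with the stock. More general factor models were treated by Brachetta and Ceci (2019) for reinsurance and by Ishikawa and Robertson (2020) for default. All these papers use exponential utility, which removes the reserve from the Hamilton--Jacobi--Bellman equation. For general utilities, Liu and Ma (2009) developed a duality method, and Brachetta and Schmidli (2020) studied a diffusion approximation. These works do not say whether the exponential formulas mean anything for an insurer with other preferences, or which risk aversion should be put into them.

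In portfolio theory such questions are answered by turnpike theorems, which go back to Mossin (1968). Dybvig, Rogers and Back (1999) treated complete markets, and Guasoni, Kardaras, Robertson and Xing (2014) incomplete ones. There wealth is positive, there is no random endowment, and the limit is the power utility that describes the investor at large wealth. On the real line, Xing (2017) proved convergence of strategies at a fixed horizon when the utility itself tends to an exponential one. For long sums of independent gambles, the role of the tails of the utility was studied by Lippman and Mamer (1988) and Hellwig (1995). Stutzer (2003) and Eden, Samuelson and Steiner (2026) analysed long-run choices by large deviations.

We answer both questions in the model of Yao and Yang. For every utility whose absolute risk aversion $A$ lies between two positive constants, the exponential formulas become correct at long horizons, for most initial reserves. The parameter to be used is the entropy solution of
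\begin{equation}\label{CL}
\partial_T\mathsf A=\partial_y\,\kappa(\mathsf A),\qquad \mathsf A(0,y)=A(y).
\end{equation}
The flux $\kappa$ depends only on the claims and the safety loadings. It is strictly concave because the insurer retains the small claims. Hence risk aversion forms rarefaction waves and shocks, and the long-run strategy depends on both tails of the utility. For utilities comparable to a sum of two exponentials we also show that the shock does not spread and, if claims are unbounded, that the exponential formulas fail at a standing shock.

The proof needs no classical solution of the full Hamilton--Jacobi--Bellman equation. Along an optimal path, value divided by marginal value is a bounded martingale under the dual measure, much like the risk-tolerance process of Kramkov and S\^irbu (2006). Its expected quadratic variation is bounded independently of $T$. So most claims hardly move it, and this forces the value function to be locally exponential at most times. The budget identity then yields the formula of Lax (1957) for \eqref{CL}. For the factor we use the power transformation of Zariphopoulou (2001) and a long-run measure, as do Guasoni et al.\ (2014).

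Our setting differs from that of Yao and Yang in two other ways. We assume that the factor is mean reverting, and we allow correlation and an unbounded Sharpe ratio, so that the Scott model is covered. We also take the insurance business to be stationary in units of the bank account. This means that the interest rate is zero, or that premiums and claims are indexed to it. We do not treat a positive rate without indexation, where the exponential retention tends to zero as the horizon grows.

Section 2 describes the model. Section 3 states and proves the results and ends with examples. The Appendix collects the facts we need about an ordinary differential equation.

\section{The model}

All amounts are in units of the bank account. Under $\PP$ there are three independent sources of risk: a Brownian motion $B=(B^1,B^2)$, a Poisson random measure $\mathcal N(dt,dx)$ with intensity $\lambda\,dt\,F(dx)$, and an exponential default time $\tau$ with rate $h^P>0$. We put $H_t=1_{\{\tau\le t\}}$ and let $(\mathcal G_t)$ be the augmented filtration of $(B,\mathcal N,H)$.

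\subsection{The reserve process}

The claims are the points of $\mathcal N$. Let $D=\sup\{x:F(x)<1\}\le\infty$.

\begin{hypothesis}\label{H1}
$F(0)=0$, the mean $\mu_\infty$ of $F$ is finite, and $F$ is strictly increasing on $[0,D)$.
\end{hypothesis}

Under a treaty $R$ the insurer pays $R(x)\in[0,x]$ of a claim $x$. Excess-of-loss reinsurance with retention $a$ is the treaty $R(x)=x\wedge a$. The insurer and the reinsurer have safety loadings $0<\eta<\theta$, so the net premium rate is
\[
c(R)=-c_0+(1+\theta)\lambda\int R\,dF,\qquad c_0=(\theta-\eta)\lambda\mu_\infty .
\]

\subsection{The financial market}

Let $\beta>0$, $|\rho|<1$, $\bar\rho=\sqrt{1-\rho^2}$ and $\tilde B=\rho B^1+\bar\rho B^2$. The stock and its factor follow
\[
dS_t=S_t\,\sigma(Z_t)\big(\gamma(Z_t)dt+dB^1_t\big),\qquad dZ_t=g(Z_t)dt+\beta\,d\tilde B_t ,
\]
with $\sigma>0$. The bond has return $\zeta(h^Q(1-H_t)dt-dH_t)$. Here $\zeta\in(0,1]$ is the loss rate, and $h^Q=h^P/\Delta$ with $0<\Delta\le1$.

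\begin{hypothesis}\label{H2}
The functions $g,\gamma$ are $C^1$, and for some $c,C>0$,
\[
|g'|\le C,\qquad zg(z)\le C-cz^2,\qquad |\gamma'|\le C(1+|\gamma|).
\]
\end{hypothesis}

This covers the Scott model, in which $Z$ is an Ornstein--Uhlenbeck process and $\gamma(z)=\gamma_0e^{-z}$. Both hypotheses are assumed throughout. We put $\omega=(1+z^2+\gamma^2)^{1/2}$. Then $|\omega'|\le C\omega$, so $\omega\le Ce^{C|z|}$.

\subsection{The wealth process}

A strategy is a predictable triple $\pi=(l,m,R)$. The amount $l/\sigma(Z)$ is held in the stock and $m/\zeta$ in the bond. The wealth satisfies
\begin{align*}
dY_t={}&l_t\big(\gamma(Z_t)dt+dB^1_t\big)+m_t\big(h^Q(1-H_t)dt-dH_t\big)\\
&+c(R_t)dt-\int R_t(x)\,\mathcal N(dt,dx),
\end{align*}
and the state is $X=(Y,Z,H)$. Let $\cA_n$ consist of the strategies with $|l|\sqrt{1+\gamma(Z)^2}\le n$, $|m|\le n$ and $R\le n$, and let $\cA=\bigcup_n\cA_n$. We allow all treaties, but Lemma \ref{foc} shows that excess-of-loss treaties suffice.

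Fix $I=[\lo,\hi]\subset(0,\infty)$. Let $\mathcal U$ be the set of $U\in C^2(\R)$ with
\[
U'>0,\qquad A:=-U''/U'\in I,
\]
normalized by $U(\infty)=0$. Integration shows that $U'/|U|\in I$ too. With $T$ denoting the time to go, the value function is
\[
V(T,y,z,h)=\sup_{\pi\in\cA}\E\big[U(Y_T)\mid X_0=(y,z,h)\big].
\]
The supremum need not be attained. We call $\pi\in\cA$ \emph{$\delta$-optimal} if $\E|U(Y_T)|\le(1+\delta)|V|$. Two strategies with the same initial state are compared by
\[
d_t(\pi,\pi')=\E\Big[1\wedge\Big(\sup_{s\le t}|Y_s-Y'_s|+[Y-Y']_t\Big)\Big].
\]
The bracket is $\int_0^t(l-l')^2ds$ plus the squared differences of the retained claims and of the losses at default. Thus $d_t$ controls all three components of a strategy.

From now on $c,C$ denote positive constants that never depend on $U$, $n$ or $T$.

\subsection{The exponential strategies}

For $p>0$ define
\[
\kappa(p)=\max_R\Big\{p\,c(R)-\lambda\int(e^{pR}-1)\,dF\Big\}.
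\]
The maximum is attained at $R(x)=x\wedge a_p$, where $a_p=\ln(1+\theta)/p$. With $j_p(x)=\min(e^{px},1+\theta)$ one finds
\begin{equation}\label{kappa}
\begin{split}
\kappa'(p)&=\lambda\Big((1+\eta)\mu_\infty-\int xj_p(x)\,dF\Big),\\
\cH(p)&:=\kappa(p)-p\kappa'(p)=\lambda\int(j_p\ln j_p-j_p+1)\,dF .
\end{split}
\end{equation}
By Hypothesis \ref{H1}, $\kappa'$ decreases strictly from $\eta\lambda\mu_\infty$ to $-c_0$. So $\kappa$ has a unique maximizer $\alpha_0$, and
\begin{equation}\label{tangent}
\cH(p)+q\kappa'(p)\ge\kappa(q),\qquad\text{with equality exactly when }p=q .
\end{equation}

Put $b=g-\rho\beta\gamma$. The stock enters through the equation
\begin{equation}\label{pde}
v_t+\tfrac12\beta^2v_{zz}+bv_z+\tfrac12\gamma^2-\tfrac12\bar\rho^2\beta^2v_z^2=0,
\end{equation}
which is linear in the unknown $e^{-\bar\rho^2v}$. Lemma \ref{app} provides a solution $f(z)-\Lambda t$ with $f(0)=0$ and $|f'|\le C\omega$. Let $\vartheta=\gamma-\rho\beta f'$. The \emph{exponential strategy} $\pi^p$ is
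\[
l=\frac{\vartheta(Z)}p,\qquad m=\frac{1-\Delta}p,\qquad R(x)=x\wedge\frac{\ln(1+\theta)}p .
\]
Its bond position is the lower of the two bounds found by Yao and Yang (2017). Write $X^p=(Y^p,Z,H)$ for its state, and put
\[
\Psi_p(t,y,z,h)=\exp\big\{-py-f(z)-c_\Delta(1-h)+(\Lambda+\kappa(p))t\big\},
\]
where $c_\Delta=\Delta-1-\ln\Delta$.

By It\^o's formula, $e^{L^p_t}:=\Psi_p(t,X^p_t)/\Psi_p(0,X_0)$ is the Girsanov density of a measure $\Q^p$, with expectation $\E^p$, of the following form. The process $B$ has drift $\nu^*=-(\gamma,\bar\rho\beta f')(Z)$, the claims have intensity $\lambda j_p\,dF$, and default has rate $h^Q$. The density is a true martingale because $Z$ does not explode under $\Q^p$ (Lemma \ref{app}).

Under $\Q^p$ the drift of any wealth process is $-c_0+\lambda\int R(1+\theta-j_p)dF\le\kappa'(p)$. Hence
\begin{equation}\label{super}
Y_t-\kappa'(p)t\ \text{ is a $\Q^p$-supermartingale for every }\pi\in\cA .
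\end{equation}
For $\pi^p$ it is a martingale with variance $O(t)$, by Lemma \ref{app}(a). Therefore, for a fixed initial value of $Z$,
\begin{equation}\label{lln}
\E^p\big|L^p_T-T(\Lambda+\cH(p))\big|=O(\sqrt T).
\end{equation}

\section{The main result}

For $U\in\mathcal U$, let $\mathsf A(T,y)$ be the smallest minimizer over $I$ of
\[
p\longmapsto\int_0^{y+T\kappa'(p)}A(x)\,dx+T\,\cH(p).
\]
By \eqref{tangent}, a point outside $I$ does worse than the nearest end of $I$. So this is the Lax--Oleinik formula for the entropy solution of \eqref{CL}; see Lax (1957).

\begin{thm}[Conservation law]\label{main}
Fix $\eps,t>0$ and $(z,h)$. There are $T_0,\delta>0$ such that the following holds for all $U\in\mathcal U$ and $T\ge T_0$. In every interval of length $T$, for all $y$ outside a set of measure at most $\eps T$, every $\delta$-optimal strategy $\pi$ from $(y,z,h)$ satisfies
\[
d_t\big(\pi,\pi^{\mathsf A(T,y)}\big)\le\eps .
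\]
\end{thm}

This follows from a pointwise statement, which shows that exceptions occur only near shocks.

\begin{thm}\label{seq}
Let $T_k\to\infty$, $y_k\in\R$ and $U_k\in\mathcal U$, with risk aversions $A_k$ and value functions $V_k$. Suppose that
\[
\frac1{T_k}\int_{y_k}^{y_k+T_k\xi}A_k(x)\,dx\to\bar u(\xi)\qquad\text{for all }\xi\in\R,
\]
and put $J(p)=\bar u(\kappa'(p))+\cH(p)$. Then, for every $(z,h)$,
\begin{equation}\label{rate}
-\frac1{T_k}\ln\frac{V_k(T_k,y_k,z,h)}{U_k(y_k)}\to\Lambda+\min_IJ .
\end{equation}
If $J$ has a unique minimizer $\alpha$ in $I$, then for all $t\ge0$ and $(y,z,h)$,
\begin{equation}\label{ratio}
\frac{V_k(T_k-t,y_k+y,z,h)}{V_k(T_k,y_k,0,1)}\to\Psi_\alpha(t,y,z,h).
\end{equation}
In that case also $d_t(\pi_k,\pi^\alpha)\to0$ for every $t$, whenever $\pi_k$ is $\delta_k$-optimal from $(y_k,z,h)$ and $\delta_k\to0$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{main} from Theorem \ref{seq}]
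Suppose the assertion fails along $T_k\to\infty$, $\delta_k\to0$ and $U_k$. After a translation the intervals are $[0,T_k]$. Along a subsequence, $T_k^{-1}\int_0^{T_k\xi}A_k\to\bar u(\xi)$ locally uniformly. Consider the Lipschitz function
\[
\bar u_1(\xi)=\min_{p>0}\{\bar u(\xi+\kappa'(p))+\cH(p)\}.
\]
Varying $\xi$ and $p$ with $\xi+\kappa'(p)$ fixed, and using $d\cH=-p\,d\kappa'$, we see that every minimizer equals $\bar u_1'(\xi)$ wherever this derivative exists. So the minimizer is unique outside an open set $O$ of measure less than $\eps$.

By assumption there are $\xi_k\in[0,1]\setminus O$ such that the conclusion fails at $y_k=T_k\xi_k$. We may assume $\xi_k\to\xi\notin O$. Let $\alpha$ be the minimizer at $\xi$. Then $\mathsf A_k(T_k,y_k)\to\alpha$, and Theorem \ref{seq} gives a contradiction.
\end{proof}

\begin{cor}\label{riemann}
Let $U\in\mathcal U$, and suppose that $\alpha_\pm=\lim_{y\to\pm\infty}y^{-1}\int_0^yA$ exist. Define $\alpha$ as follows.
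\begin{itemize}
\item[(a)] If $\alpha_-\le\alpha_+$, then $\alpha$ is the point of $[\alpha_-,\alpha_+]$ nearest to $\alpha_0$.
\item[(b)] If $\alpha_->\alpha_+$ and $\kappa(\alpha_-)\ne\kappa(\alpha_+)$, then $\alpha$ is whichever of $\alpha_-,\alpha_+$ has the smaller value of $\kappa$.
\end{itemize}
In both cases, from any fixed initial state, $\delta$-optimal strategies converge to $\pi^\alpha$ in every $d_t$ as $T\to\infty$ and $\delta\to0$.
\end{cor}

\begin{proof}
Here $\bar u$ has slope $\alpha_-$ on the left of $0$ and $\alpha_+$ on the right. In case (a), $\bar u(\xi)\ge\alpha\xi$, with equality at $\xi=\kappa'(\alpha)$. In case (b), $\bar u(\xi)=\min(\alpha_-\xi,\alpha_+\xi)$. In each case \eqref{tangent} shows that $\alpha$ is the only minimizer of $J$.
\end{proof}

The case left out is a standing shock, and it is a true exception. Write $V^p$ for the value function of the utility $-e^{-py}$.

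\begin{thm}[Shocks]\label{shock}
Let $\alpha_->\alpha_+$ and $U\in\mathcal U$. Suppose that $|U(y)|/(e^{-\alpha_-y}+e^{-\alpha_+y})$ lies between two positive constants.
\begin{itemize}
\item[(a)] For each $z$, the ratio $V/(V^{\alpha_-}+V^{\alpha_+})$ lies between two positive constants that do not depend on $(T,y,h)$.
\item[(b)] Suppose also that $\kappa(\alpha_-)=\kappa(\alpha_+)$ and $D=\infty$. Fix an initial state, and let $\pi_k$ be $\delta_k$-optimal for $T_k$, where $T_k\to\infty$ and $\delta_k\to0$. Then there is no $p>0$ such that $d_t(\pi_k,\pi^p)\to0$ for all $t$.
\end{itemize}
\end{thm}

We prove Theorem \ref{seq} in Sections 3.1--3.4 and Theorem \ref{shock} in Section 3.5.

\subsection{The truncated problem}

Let $\mathcal C$ be the set of positive convex $C^1$ functions $\phi$ with $-\phi'/\phi\in I$. Suppose that $\phi\in\mathcal C$, $d\Q=e^Ld\PP$ and $s\in\R$, and that $Y$ and $L$ are $\Q$-integrable. Since $e^{s-L}\phi(Y)\ge\phi(Y+(L-s)^+/\lo)$, Jensen's inequality gives
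\begin{equation}\label{jensen}
\E\phi(Y)\ge e^{-s}\phi\big(\E^\Q Y+\E^\Q(L-s)^+/\lo\big).
\end{equation}

Let $\bar a=\lo^{-1}\ln((1+\theta)\hi/\lo)$. For $n>\bar a$ put
\[
W_n(T,y,z,h)=\inf_{\pi\in\cA_n}\E|U(Y_T)| ,
\]
so that $W_n\downarrow|V|$. With $l\sqrt{1+\gamma^2}$ as the control, this problem has Lipschitz coefficients. Moreover $Y$ has bounded coefficients and jumps, hence all exponential moments. We use the standard dynamic programming principle (Fleming and Soner, 2006; Bouchard and Touzi, 2011) in this form: $W_n$ is continuous, and $W_n(T-t,X_t)$ is a submartingale for every $\pi\in\cA_n$ and a martingale for an optimal $\pi$.

The insurer may ignore the bond, and may stop trading and cede all claims for a final period. Hence, for $s\ge0$,
\begin{equation}\label{mono}
W_n(T,y,z,0)\le W_n(T,y,z,1),\qquad W_n(T+s,y+c_0s,z,h)\le W_n(T,y,z,h).
\end{equation}

\begin{lem}\label{foc}
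An optimal strategy in $\cA_n$ exists, and $W_n(T,\cdot,z,h)$ is strictly convex and belongs to $\mathcal C$. Along this strategy define
\[
\frac{d\Q}{d\PP}=\frac{U'(Y_T)}{\E U'(Y_T)},\qquad p_t=-\partial_y\ln W_n(T-t,X_t),
\]
and $\phi_t(x)=W_n(T-t,Y_{t-}-x,Z_t,H_{t-})$. Let $a_t\le\bar a$ solve $\phi_t'(a_t)=(1+\theta)\phi_t'(0)$. Then:
\begin{itemize}
\item[(a)] $1/p_t$ is a $\Q$-martingale.
\item[(b)] $R_t(x)=x\wedge a_t$. Under $\Q$ the claims have intensity $\lambda k_t\,dF$, where $k_t(x)=\phi_t'(x\wedge a_t)/\phi_t'(0)\in[1,1+\theta]$.
\item[(c)] If $\nu$ is the $\Q$-drift of $B$ and $e_t=\gamma(Z_t)+\nu^1_t$, then
\[
\E^\Q Y_T-y\ge\E^\Q\int_0^T\Big(-c_0+\lambda\int x(1+\theta-k_t)\,dF+\frac{n|e_t|}{\omega(Z_t)}\Big)dt .
\]
\end{itemize}
\end{lem}

\begin{proof}
The controls form a bounded closed convex set in a Hilbert space, and $Y_T\in L^2$ is a continuous affine function of them. The cost is convex and lower semicontinuous, so it has a minimizer, and $W_n$ is convex in $y$. Keeping the minimizer fixed and varying $y$ gives a $C^1$ function that touches $W_n$ from above. Thus $\partial_yW_n=-\E U'(Y_T)$, and $W_n\in\mathcal C$. If $W_n$ were affine between two points, strict convexity of $|U|$ would make their optimal terminal wealths equal. This contradicts strict monotonicity of $W_n$.

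The same touching argument at time $t$ gives
\[
\E[U'(Y_T)\mid\mathcal G_t]=-\partial_yW_n(T-t,X_t).
\]
Since $W_n(T-t,X_t)$ is a martingale, (a) follows. The identity also shows that a claim $x$ multiplies the density of $\Q$ by $k_t(x):=\phi_t'(R_t(x))/\phi_t'(0)$.

Let $\tilde h$ be the default intensity under $\Q$. By martingale representation and Girsanov's theorem, any $(l',m',R')\in\cA_n$ gives wealth the $\Q$-drift
\[
l'e+m'(1-H)(h^Q-\tilde h)-c_0+\lambda\int R'(1+\theta-k)\,dF .
\]
It is integrable because $\Q$ has finite entropy. The first-order condition says that the optimal strategy maximizes $\E^\Q Y'_T$ over $\cA_n$. So it maximizes this drift pointwise. Its first term is then at least $n|e|/\omega$, and its second is nonnegative.

If $k>1+\theta$ we would get $R=0$, hence $k=1$. So $k\le1+\theta$, that is, $R\le a_t$. If $R<a_t$, then $k<1+\theta$, so $R=x\wedge n$ and hence $R=x$. This proves (b) and (c).
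\end{proof}

\begin{lem}\label{harnack}
For each $\varrho$, the function $\ln W_n$ is uniformly continuous on $\{T\ge0,\ y\in\R,\ |z|\le\varrho\}$, with a modulus independent of $U$ and $n$. Moreover,
\begin{equation}\label{two}
\exp(-Ce^{C|z|})\le\frac{W_n(T,y,z,h)}{W_n(T,y,0,1)}\le C(1+z^2)^C .
\end{equation}
\end{lem}

\begin{proof}
Let $0\le s\le T$. Let $\vs$ be the minimum of $T$ and the first time after $s$ at which $Z=z'$. Put $\phi=W_n(T-s,\cdot,z',h)$. At horizon zero, $W_n$ does not depend on $(z,h)$. So \eqref{mono} gives, for the optimal strategy,
\[
W_n(T,y,z,h)=\E W_n(T-\vs,Y_\vs,z',H_\vs)\ge\E\phi(Y_\vs+c_0\vs).
\]
Fix $p\in I$. Under $\Q^p$, the drift and the predictable quadratic variation of $L^p$ have rates at most $C\omega^2$. Thus $\E^p(\vs+|L^p_\vs|)\le C(\mathcal E+\sqrt{\mathcal E})$, with $\mathcal E=\mathcal E(s,z,z')$ as in Lemma \ref{app}(c). By \eqref{super} and \eqref{jensen},
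\[
W_n(T,y,z,h)\ge e^{-C(\mathcal E+\sqrt{\mathcal E})}\,W_n(T-s,y,z',h).
\]
Together with \eqref{mono} and $W_n\in\mathcal C$, this proves uniform continuity. Stopping instead at the first zero of $Z$ after default gives $W_n(T,y,0,0)\ge cW_n(T,y,0,1)$. The lower bound in \eqref{two} follows.

For the upper bound we may take $h=1$. Use $l=m=R=0$ until the minimum $\vs$ of $T$ and the entrance time of $Z$ into $[-\varrho,\varrho]$. By uniform continuity,
\[
W_n(T,y,z,1)\le\E W_n(T-\vs,y-c_0\vs,Z_\vs,1)\le C_\varrho\,\E e^{C_1\vs}\,W_n(T,y,0,1),
\]
where $C_1$ does not depend on $\varrho$. By Hypothesis \ref{H2} we can choose $K$ and $\varrho$ so that $e^{C_1t}(1+Z_t^2)^K$ is a supermartingale up to $\vs$. Then $\E e^{C_1\vs}\le(1+z^2)^K$.
\end{proof}

\subsection{Selection of the risk aversion}

The next lemma says that a function is nearly exponential if claims hardly change its logarithmic derivative.

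\begin{lem}\label{shape}
For each $\eps>0$ there is $C_\eps$ with the following property. Let $\phi$ be positive, convex and $C^1$ on $[0,\infty)$, with $q:=\phi'/\phi\in I$. Let $\phi'(a)=(1+\theta)\phi'(0)$ and $k(x)=\phi'(x\wedge a)/\phi'(0)$. Then
\[
\int(1+x)|k-j_{q(0)}|\,dF\le\eps+C_\eps\int\Big(\frac1{q(x\wedge a)}-\frac1{q(0)}\Big)^2dF .
\]
\end{lem}

\begin{proof}
The left side is bounded. So it suffices to show that it tends to zero along any sequence $\phi_i$, with $\phi_i(0)=1$, for which the last integral tends to zero. Passing to a subsequence, we may assume that $q_i(0)\to p$, $a_i\to a$ and $\phi_i\to\phi$ locally uniformly. We may also assume that $q_i(x\wedge a_i)\to p$ on a set $E\subset[0,D]$ of full $F$-measure.

For $x\in E\cap(0,a)$ we have $\phi_i'(x)\to p\phi(x)$, so $p\phi(x)$ is a subgradient of $\phi$ at $x$. By Hypothesis \ref{H1}, $E$ is dense in $[0,D)$. Hence $\phi(x)=e^{px}$ on $[0,a\wedge D]$, and $k_i(x)\to e^{p(x\wedge a)}$ on $E$. This limit is at most $1+\theta$, with equality if $x>a$. It therefore equals $j_p(x)$, and dominated convergence applies.
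\end{proof}

In the setting of Theorem \ref{seq} we translate and scale $U_k$ so that $y_k=0$ and $U_k(0)=-1$. The function $W_{n_k}$ refers to $U_k$.

\begin{prop}\label{select}
Let $n_k\ge e^{T_k}$ and fix $(z,h)$. Then
\[
-T_k^{-1}\ln W_{n_k}(T_k,0,z,h)\to\Lambda+\min J .
\]
If $\alpha$ is the only minimizer of $J$, then $-\partial_y\ln W_{n_k}(T_k,0,z,h)\to\alpha$.
\end{prop}

\begin{proof}
We drop the index of the sequence and use the notation of Lemma \ref{foc}. Put $u=-\ln W_n(T,0,z,h)$ and $u_0=-\ln|U|$. Then $u_0(0)=0$ and $u_0'\in I$. Also $u_0(y)=\int_0^yA+O(1)$, so $u_0(T\xi)/T\to\bar u(\xi)$ locally uniformly. The letter $\Xi$ stands for nonnegative random variables with $\E^\Q\Xi=o(T)$.

\textbf{Step 1. First bounds.} Apply \eqref{jensen} with $\Q^p$ and $s=T(\Lambda+\cH(p))$, where $p$ minimizes $J$. By \eqref{super} and \eqref{lln},
\begin{equation}\label{upper}
r:=\Lambda+\min J-u/T\ge-o(1).
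\end{equation}
The log-density $L$ of $\Q$ satisfies
\begin{equation}\label{path}
u_0(Y_T)=u-L+\ln(p_T/p_0).
\end{equation}
Hence $Y_T\le(CT+L^-)/\lo-L^+/\hi$, and $\E^\Q L^-\le\E^\Q e^{-L}=1$. Comparing with Lemma \ref{foc}(c), we get
\begin{equation}\label{apriori}
\tfrac12\E^\Q\int_0^T|\nu|^2dt\le\E^\Q L\le CT,\qquad \E^\Q\int_0^T\frac{|e|}{\omega}\,dt\le CTe^{-T}.
\end{equation}

\textbf{Step 2. The stock.} It\^o's formula for $Z^2$, Hypothesis \ref{H2} and \eqref{apriori} give
\[
\E^\Q\Big[\sup_{t\le T}Z_t^2+\int_0^TZ_t^2dt\Big]\le CT .
\]
So $\sup_{t\le T}\omega(Z_t)^2\le e^{T/2}$ with $\Q$-probability tending to one. By \eqref{apriori}, $\int_0^T\omega|e|\,dt\to0$ in $\Q$-probability. Since $\gamma^2\le2|\gamma e|+|\nu|^2$, the variables $T^{-1}\int_0^T\omega^2dt$ are tight.

Let $\tilde B^\Q$ be the $\Q$-Brownian part of $\tilde B$. Equation \eqref{pde} for $f-\Lambda t$ gives
\[
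\tfrac12|\nu|^2dt=\big(\Lambda+\tfrac12|\nu-\nu^*|^2-\vartheta e\big)dt-df(Z)+\beta f'\,d\tilde B^\Q .
\]
Integrate this up to a time $T'\in[(1-\eps)T,T]$ at which $|Z|$ is smallest. Then $\E^\Q Z_{T'}^2\le C/\eps$, so $f(Z_{T'})$ is tight. The stochastic integral is $O(\sqrt T)$ in probability, uniformly on $[0,T]$. As $\eps$ is arbitrary, the bounded variable $(\Lambda-\frac1{2T}\int_0^T|\nu|^2dt)^+$ tends to zero in probability. Thus
\begin{equation}\label{market}
\tfrac12\int_0^T|\nu|^2dt\ge\Lambda T-\Xi .
\end{equation}

\textbf{Step 3. The claims.} The expected sum of the squared jumps of the bounded $\Q$-martingale $1/p_t$ is at most $\lo^{-2}$. The $\Q$-intensity of the claims is at least $\lambda\,dF$. So Lemma \ref{shape}, applied to $\phi_t$, gives
\begin{equation}\label{claims}
\E^\Q\int_0^T\!\!\int(1+x)|k_t-j_{p_t}|\,dF\,dt=o(T).
\end{equation}
Let $\mm=T^{-1}\int_0^T\delta_{p_t}dt$, a random probability measure on $I$. By Lemma \ref{foc}(c), \eqref{kappa} and \eqref{claims},
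\begin{equation}\label{budget}
\E^\Q Y_T\ge T\,\E^\Q\!\int\kappa'\,d\mm-o(T).
\end{equation}

Write $L=L^B+L^{\mathcal N}+L^H$, according to the three factors of the Girsanov density. The first two terms differ from
\[
\tfrac12\int_0^T|\nu|^2dt\quad\text{and}\quad\lambda\int_0^T\!\!\int(k\ln k-k+1)\,dF\,dt
\]
by $\Q$-martingales of variance $O(T)$. Also $\E^\Q e^{-L^H}\le1$, so $\E^\Q(L^H)^-\le1$. From \eqref{market} and \eqref{claims} we obtain
\begin{equation}\label{entropy}
L\ge T\Big(\Lambda+\int\cH\,d\mm\Big)-\Xi .
\end{equation}

\textbf{Step 4. Conclusion.} Put
\[
\Gamma(\mm)=\bar u\Big(\int\kappa'd\mm\Big)+\int\cH\,d\mm-\min J .
\]
Choose $q\in I$ with $\kappa'(q)=\int\kappa'd\mm$. Integrating \eqref{tangent} gives $\int\cH\,d\mm\ge\cH(q)$, with equality only if $\mm=\delta_q$. So $\Gamma\ge0$, and $\Gamma$ vanishes only at point masses on minimizers of $J$.

By \eqref{upper}, \eqref{path} and \eqref{entropy},
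\[
u_0(Y_T)\le u_0\Big(T\int\kappa'd\mm\Big)-T\big(\Gamma(\mm)+r^+\big)+\Xi .
\]
Since $u_0'\in I$, this implies
\[
Y_T\le T\int\kappa'd\mm-T\big(\Gamma(\mm)+r^+\big)/\hi+\Xi/\lo .
\]
Taking expectations and comparing with \eqref{budget}, we find $r\to0$ and $\E^\Q\Gamma(\mm)\to0$. The first limit is the first assertion.

The function $\Gamma$ is continuous on the compact set of probability measures on $I$. If $\alpha$ is the only minimizer, then $\mm\to\delta_\alpha$ in $\Q$-probability. Lemma \ref{foc}(a) now gives $1/p_0=\E^\Q\int p^{-1}\mm(dp)\to1/\alpha$.
\end{proof}

Since $n_k$ may be as large as we please, \eqref{rate} follows. Assume from now on that $J$ has the unique minimizer $\alpha$, and put
\[
w_k(t,y,z,h)=\frac{W_{n_k}(T_k-t,y,z,h)}{W_{n_k}(T_k,0,0,1)},\qquad t\ge0 .
\]
By Lemma \ref{harnack}, every subsequence has a further subsequence that converges locally uniformly to a positive continuous function $w$. Fixed shifts of the horizon and the reserve do not change $\bar u$. So Proposition \ref{select} applies at every point, and $e^{\alpha y}w$ does not depend on $y$. We show next that $w=\Psi_\alpha$.

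\subsection{Period after default}

Fix a compact rectangle in $(t,z)$ and start the state at a point inside it. Let $\vs$ be the exit time of $(t,Z_t)$. We compare $w$ with a function $\hat\Psi$ of one of two kinds:
\begin{itemize}
\item $\hat\Psi=\Psi_\alpha$, with the strategy $\hat\pi=\pi^\alpha$;
\item for $h=1$, $\hat\Psi=\exp(-\alpha y-\hat v+\kappa(\alpha)t)$, where $\hat v$ solves \eqref{pde} near the rectangle, and $\hat\pi$ is $\pi^\alpha$ with $f'$ replaced by $\hat v_z$.
\end{itemize}
In both cases $\hat\pi$ is bounded up to $\vs$. As in Section 2.4, $\hat\Psi(\vs,\hat X_\vs)$ is a multiple of the density of a measure under which $Y-\hat Y$ is a supermartingale up to $\vs$, for every $\pi\in\cA$. We write $\hat\E$ for its expectation.

\begin{lem}\label{compare}
Let $r_0$ and $r_\vs$ be the values of $\ln(w/\hat\Psi)$, which does not depend on $y$, at the start and at $\vs$. Then
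\[
1+\hat\E r_\vs\le e^{r_0}\le\hat\E e^{r_\vs}.
\]
\end{lem}

\begin{proof}
The random functions
\[
\psi_k(x)=w_k(\vs,\hat Y_\vs+x,Z_\vs,H_\vs)/\hat\Psi(\vs,\hat X_\vs)
\]
belong to $\mathcal C$ and converge to $e^{r_\vs-\alpha x}$. Moreover $|\ln\psi_k(0)|\le C(1+|\hat Y_\vs|)$, and this bound has all exponential moments. For any strategy in $\cA_{n_k}$, put $x_k=Y_\vs-\hat Y_\vs$. With $\hat\Psi_0$ the initial value of $\hat\Psi$, we have
\begin{equation}\label{change}
\E w_k(\vs,X_\vs)=\hat\Psi_0\,\hat\E\psi_k(x_k),\qquad\hat\E x_k\le0 .
\end{equation}
The strategy $\hat\pi$ has $x_k=0$, so the submartingale property gives the upper bound.

For the optimal strategy, $\E w_k(\vs,X_\vs)$ is the initial value of $w_k$, and
\[
\hat\E\psi_k(x_k)\ge\hat\E\min_x\{\psi_k(x)+\alpha x\}.
\]
By convexity the minimum converges to $1+r_\vs$. It is at least $-C(1+|\ln\psi_k(0)|)$, because $\psi_k\in\mathcal C$. Fatou's lemma gives the lower bound.
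\end{proof}

\begin{prop}\label{post}
We have $w=\Psi_\alpha$ for $h=1$.
\end{prop}

\begin{proof}
Write $w(t,y,z,1)=\exp(-\alpha y-v(t,z)+\kappa(\alpha)t)$.

\textbf{Step 1. The function $v$ solves \eqref{pde}.} The equation is linear in $e^{-\bar\rho^2v}$. So on any rectangle it has a classical solution $\hat v$, continuous up to the boundary, that equals $v$ on the lateral and terminal sides (Friedman, 1964, Chapter 3). On the corresponding sides of a slightly smaller rectangle, $|\hat v-v|\le\eps$. Lemma \ref{compare} gives $1-\eps\le e^{\hat v-v}\le e^\eps$ inside it. Hence $v=\hat v$.

\textbf{Step 2. A recurrence estimate.} Put
\[
\mathcal L^v=\partial_t+\tfrac12\beta^2\partial_{zz}+(b-\bar\rho^2\beta^2v_z)\partial_z .
\]
For any solution of \eqref{pde} we have $\mathcal L^vv=-\frac12\gamma^2-\frac12\bar\rho^2\beta^2v_z^2$. Also $\mathcal L^vz^2\le C-cz^2+C(\gamma^2+v_z^2)$. So for a small $\eps_0>0$, with constants depending only on the market,
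\begin{equation}\label{lyap}
\mathcal L^v(v+\eps_0z^2)\le C-c(\omega^2+v_z^2).
\end{equation}
By Lemma \ref{harnack}, $v+\eps_0z^2\ge\frac12\eps_0z^2-C(1+t)$. Let $\hat Z$ be the diffusion with generator $\mathcal L^v$, started at $(s,z)$. By \eqref{lyap} and localization, it does not explode, and $\liminf_{t\to\infty}\E\hat Z_t^2\le C$.

\textbf{Step 3. Identification.} Let $q_t(z,x)$ be the transition density of $Z$ under $\Q^\alpha$. The function $\varphi=\exp(-\bar\rho^2(v-f+\Lambda t))$ is space-time harmonic for this diffusion, and $\hat Z$ is the Doob transform by $\varphi$. So for any $(s',z')$, any $\varrho$ and large $t$,
\begin{align*}
\varphi(s,z)\,\PP(|\hat Z_t|\le\varrho)&=\int_{-\varrho}^\varrho q_{t-s}(z,x)\varphi(t,x)\,dx,\\
\varphi(s',z')&\ge\int_{-\varrho}^\varrho q_{t-s'}(z',x)\varphi(t,x)\,dx .
\end{align*}
By Lemma \ref{app}(b), the ratio of the two integrals tends to one. Step 2 then gives $\varphi(s',z')\ge(1-C/\varrho^2)\varphi(s,z)$. Hence $\varphi$ is constant, and $\varphi(0,0)=1$.
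\end{proof}

\subsection{Period before default}

Let $r=\ln(w/\Psi_\alpha)$. It vanishes for $h=1$. For $h=0$, \eqref{mono} and \eqref{two} give
\[
-Ce^{C|z|}\le r\le c_\Delta .
\]
Apply Lemma \ref{compare} with $\hat\Psi=\Psi_\alpha$ on $[0,t_1]\times[-\varrho,\varrho]$, starting at time $t$. Under $\Q^\alpha$, default is independent of $Z$ and has rate $h^Q$. By Lemma \ref{app}(a),
\[
\limsup_{\varrho\to\infty}\E^\alpha|r_\vs|\le C(z)\,e^{-h^Q(t_1-t)} .
\]
Since $r$ is bounded above, both bounds in Lemma \ref{compare} tend to one as first $\varrho\to\infty$ and then $t_1\to\infty$. So $r=0$, and the whole sequence $w_k$ converges to $\Psi_\alpha$.

\begin{proof}[End of the proof of Theorem \ref{seq}]
Taking $n_k$ large enough gives \eqref{ratio}. For the strategies, take $n_k$ so large that $\pi_k\in\cA_{n_k}$. We use the notation of Lemma \ref{compare}, with $\hat\Psi=\Psi_\alpha$, the rectangle $[0,t]\times[-\varrho,\varrho]$ and the strategy $\pi_k$. Near optimality, the submartingale property and \eqref{change} give $\E^\alpha\psi_k(x_k)\le1+o(1)$. We saw that $\liminf\E^\alpha\min_x\{\psi_k(x)+\alpha x\}\ge1$. Therefore
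\[
\E^\alpha\Big[\psi_k(x_k)+\alpha x_k-\min_x\{\psi_k(x)+\alpha x\}\Big]+\alpha\,\E^\alpha[-x_k]\to0 .
\]
Both terms are nonnegative, so each tends to zero. The convex functions $\psi_k(x)+\alpha x$ converge to $e^{-\alpha x}+\alpha x$, whose only minimizer is $0$. Hence $x_k\to0$ in probability.

On $\{x_k<0\}$ we have $\lo\,|x_k|\le\ln^+\psi_k(x_k)+|\ln\psi_k(0)|$. So the negative parts of $x_k$ are uniformly integrable. As $\E^\alpha x_k\to0$, it follows that $\E^\alpha|x_k|\to0$.

Up to $\vs$, the process $Y-Y^\alpha$ is a $\Q^\alpha$-martingale $M$ minus a continuous increasing process. The latter has terminal mean $-\E^\alpha x_k\to0$, so $\E^\alpha|M_\vs|\to0$. The weak-type inequalities of Doob and Burkholder give
\[
\Q^\alpha\Big(\sup_{s\le\vs}|M_s|+[M]_\vs^{1/2}>\eps\Big)\le C\eps^{-1}\E^\alpha|M_\vs|\to0 .
\]
Finally, $\Q^\alpha$ and $\PP$ are equivalent on $\mathcal G_t$, and $\PP(\vs<t)\to0$ as $\varrho\to\infty$.
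\end{proof}

\subsection{Inside a shock}

Here constants may also depend on $\alpha_\pm$ and on the two constants in the hypothesis of Theorem \ref{shock}.

\begin{proof}[Proof of Theorem \ref{shock}(a)]
The infimum of a sum is at least the sum of the infima, which gives the lower bound. For the upper bound we may take $h=1$, by \eqref{two}. We need one strategy that serves both exponential utilities up to a constant factor.

\textbf{Step 1. The exponential value functions.} Fix $T$. Let $v_\varrho\ge0$ solve \eqref{pde} on $[0,T]\times[-\varrho,\varrho]$ with zero lateral and terminal values. It has a bounded $z$-derivative and increases with $\varrho$ to a limit $v$. Let $\vs$ be the exit time from this rectangle, and put $\vartheta_\varrho=\gamma-\rho\beta\,\partial_zv_\varrho$. All functions of $(t,Z_t)$ below are stopped at $\vs$.

If $\pi\in\cA$ holds no stock after $\vs$, then $\exp(-pY_t-\kappa(p)(T-t)-v_\varrho)$ is a submartingale. It is a martingale for $l=1_{\{t\le\vs\}}\vartheta_\varrho/p$ and the retention $a_p$. Stopping the stock position of a given $\pi\in\cA$ at $\vs$ changes its cost by $o(1)$ as $\varrho\to\infty$. Hence
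\begin{equation}\label{cara}
|V^p(T-t,y,z,1)|=\exp\big(-py-\kappa(p)(T-t)-v(t,z)\big).
\end{equation}

Lemma \ref{harnack} therefore applies to $v$. So $v$ is continuous, and there is a smooth function $\ell(t)$ with
\[
|\ell'|\le C,\qquad|\ell(t)-v(t,0)|\le C,\qquad v+\eps_0z^2-\ell\ge1 .
\]
Put $G=v_\varrho+\eps_0z^2-\ell$. By Dini's theorem and $v_\varrho\ge0$, we have $G\ge0$ for all large $\varrho$. By \eqref{lyap}, $\mathcal L^{v_\varrho}G\le C-c\Omega$, where $\Omega=\omega^2+(\partial_zv_\varrho)^2\ge1$.

\textbf{Step 2. Intermediate exponentials.} Let $\bar\kappa$ be the affine function that equals $\kappa$ at $\alpha_\pm$. For a large integer $N$ and $0\le i\le N$, put $p_i=\alpha_++i(\alpha_--\alpha_+)/N$. Let $\epsilon_0=\epsilon_N=0$, and let $\epsilon_i=N^{-3/2}$ for the interior indices $0<i<N$. Define
\[
\Phi_i=\exp\big(-p_iY_t-\bar\kappa(p_i)(T-t)-v_\varrho+\epsilon_iG\big).
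\]
Use $l=1_{\{t\le\vs\}}\vartheta_\varrho/q$ and the retention $a_q$, where $q\in[\alpha_+,\alpha_-]$ will be chosen below.

We compute the drift of $d\Phi_i/\Phi_i$. The insurance business contributes $\bar\kappa(p_i)-\kappa(p_i)+O((p_i-q)^2)$, because $a_{p_i}$ attains $\kappa(p_i)$. Before $\vs$ the stock and the factor contribute
\[
\epsilon_i\mathcal L^{v_\varrho}G+\tfrac12\big|(1-p_i/q)\vartheta_\varrho\,(1,0)+\epsilon_i\beta G_z\,(\rho,\bar\rho)\big|^2,
\]
which is at most $\epsilon_i(C-c\Omega)+C((p_i-q)^2+\epsilon_i^2)\Omega$. After $\vs$ they contribute nothing, and we set $\Omega=1$ there. For interior $i$, strict concavity gives $\kappa(p_i)-\bar\kappa(p_i)\ge c/N$. So we can fix $N$, independently of $T$ and $\varrho$, such that the drift is
\begin{itemize}
\item at most $-cN^{-3/2}\Omega$, if $i$ is interior and $|p_i-q|\le4(\alpha_--\alpha_+)/N$;
\item zero, if $i\in\{0,N\}$ and $q=p_i$;
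\item at most $C\Omega$ in every case.
\end{itemize}

\textbf{Step 3. The strategy.} Let $\Phi=\sum_ie^{Ki(N-i)}\Phi_i$, with $K$ large. The exponent
\[
Ki(N-i)-p_iy-\bar\kappa(p_i)(T-t)
\]
is a concave quadratic in $i$. Its real maximizer $x^*$ is an affine function of $(t,y)$. Choose $q=p_0$ for $x^*\le2$, $q=p_N$ for $x^*\ge N-2$, and interpolate linearly in between. This feedback is Lipschitz in $y$, so it defines a strategy in $\cA$.

Let $i^*$ be an interior index nearest to $x^*$. The terms of $\Phi$ with $|i-i^*|\le1$ have nonpositive drift. The term $i^*$ has relative drift at most $-cN^{-3/2}\Omega$. Every other term is at most $e^{-2K}$ times the term $i^*$, since $G\ge0$. For large $K$, the positive process $\Phi$ is therefore a supermartingale.

At time $T$ we have $\Phi\ge e^{-\alpha_+Y_T}+e^{-\alpha_-Y_T}$. At time $0$, convexity of the exponential gives $\Phi\le Ce^{G(0,z)}(\Phi_0+\Phi_N)$. Let $\varrho\to\infty$. By \eqref{two}, the limit of $G(0,z)$ is bounded independently of $T$. Now \eqref{cara} gives the upper bound.
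\end{proof}

\begin{proof}[Proof of Theorem \ref{shock}(b)]
Suppose that such a $p$ exists, and let $\alpha$ be one of $\alpha_\pm$ with $\alpha\ne p$. By \eqref{cara}, $V^{\alpha_+}(T,0,0,1)=V^{\alpha_-}(T,0,0,1)$. Along $\pi_k$, the submartingale property, part (a) and \eqref{two} give
\[
\E|V^\alpha(T_k-t,X_t)|\le\E e^{-\alpha Y_{T_k}}\le C\,|V^\alpha(T_k,0,0,1)|,
\]
with $C$ independent of $t$ and $k$. By \eqref{ratio} for $V^\alpha$ and Fatou's lemma, $\E\Psi_\alpha(t,X^p_t)\le C$. That is, $\E^\alpha e^{-\alpha(Y^p_t-Y^\alpha_t)}$ is bounded in $t$.

Under $\Q^\alpha$, the process $Y^p-Y^\alpha$ is a sum of two independent parts. The part from the stock and the bond has mean zero. The part from insurance is a L\'evy process with nonpositive mean, and it has jumps because $a_p\ne a_\alpha$ and $D=\infty$. By Jensen's inequality, which is strict for the second part, the expectation grows exponentially in $t$. This is a contradiction.
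\end{proof}

By part (a) and \eqref{cara}, the function $y\mapsto-\ln|V|$ stays within a bounded distance of a broken line with slopes $\alpha_-$ and $\alpha_+$. The break moves at the Rankine--Hugoniot speed of \eqref{CL}. We do not prove that the profile around the break converges.

\subsection{Examples}

In each example $U\in\mathcal U$, the averages $\alpha_\pm$ exist, and the initial state is fixed.

\begin{example}[Oscillating risk aversion]
If $A$ is periodic, then $\alpha_-=\alpha_+$ is its mean. By Corollary \ref{riemann}, a long-horizon insurer acts as if the risk aversion were constant and equal to this mean.
\end{example}

\begin{example}[A strategy that does not depend on the utility]
All insurers with $\alpha_-\le\alpha_0\le\alpha_+$ have the same limit $\pi^{\alpha_0}$, where
\[
\int x\min(e^{\alpha_0x},1+\theta)\,dF=(1+\eta)\mu_\infty .
\]
The size of their stock and bond positions is set by the claim distribution and the two loadings, although the claims are independent of the financial market.
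\end{example}

\begin{example}[Reinsurance as a Giffen good]
For exponential utility the retention increases with the reinsurer's loading $\theta$. Now let $\alpha_->\alpha_+$, as is the case whenever $A$ is nonincreasing and not constant. Assume that
\[
\int(e^{\alpha_-x}-e^{\alpha_+x})\,dF>(1+\eta)\mu_\infty(\alpha_--\alpha_+).
\]
This is automatic for heavy-tailed claims. By \eqref{kappa},
\[
\kappa(\alpha_-)-\kappa(\alpha_+)=\lambda\int_{\alpha_+}^{\alpha_-}\Big((1+\eta)\mu_\infty-\int x\min(e^{px},1+\theta)\,dF\Big)dp .
\]
As a function of $\theta$, this is continuous, convex and nonincreasing. It is positive at $\theta=\eta$ and negative for large $\theta$. So it has exactly one zero $\theta_c>\eta$. By Corollary \ref{riemann}, the limiting retention is
\[
\frac{\ln(1+\theta)}{\alpha_+}\quad\text{for }\theta<\theta_c,\qquad\frac{\ln(1+\theta)}{\alpha_-}\quad\text{for }\theta>\theta_c .
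\]
When the price rises through $\theta_c$, the retention drops by the factor $\alpha_+/\alpha_-$, and the insurer buys more cover. The stock and bond positions drop by the same factor. Hoy and Robson (1981) showed that one-period insurance can be a Giffen good under restrictive conditions. Here the effect occurs for every such utility once the claims are heavy-tailed. The value $\theta=\theta_c$ gives the standing shock of Theorem \ref{shock}.
\end{example}

\section{Appendix}

\begin{lem}\label{app}
There are $\Lambda\in\R$ and $f\in C^2(\R)$, with $f(0)=0$ and $|f'|\le C\omega$, such that $f-\Lambda t$ solves \eqref{pde}. The diffusion $Z$ with drift $b^*=b-\bar\rho^2\beta^2f'$ and volatility $\beta$, which is the factor under each $\Q^p$, does not explode and has the following properties.
\begin{itemize}
\item[(a)] For every $K>0$ we have $\sup_t\E_ze^{K|Z_t|}\le C_Ke^{K|z|}$, and $\E_z\sup_{s\le t}e^{K|Z_s|}<\infty$ for each $t$.
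\item[(b)] Its transition density $q_t(z,x)$ converges locally uniformly, as $t\to\infty$, to a positive continuous function of $x$.
\item[(c)] Let $\mathcal E(s,z,z')=\E_z\int_0^\vs\omega(Z_t)^2dt$, where $\vs=\inf\{t\ge s:Z_t=z'\}$. Then $\mathcal E$ is locally bounded and $\mathcal E(0,z,0)\le Ce^{C|z|}$. Also $\mathcal E\to0$ as $s+|z-z'|\to0$, locally uniformly.
\end{itemize}
\end{lem}

\begin{proof}
Put $P=b^2/(2\beta^2)+b'/2+\bar\rho^2\gamma^2/2$. By Hypothesis \ref{H2} and $|\rho|<1$, we have $c\omega^2\le P\le C\omega^2$ for large $|z|$. So the operator $-\frac12\beta^2\partial_{zz}+P$ has discrete spectrum. Write its lowest eigenvalue as $\bar\rho^2\Lambda$, and let $\chi>0$ be the normalized eigenfunction. Define $f$ by $f(0)=0$ and $b^*=\beta^2\chi'/\chi$. Substitution shows that $f-\Lambda t$ solves \eqref{pde}.

For large $z$ the function $\chi$ is convex and square integrable, so $r=-\chi'/(\omega\chi)$ is positive. It satisfies
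\[
r'=\omega\Big(r^2-\frac{2(P-\bar\rho^2\Lambda)}{\beta^2\omega^2}\Big)-\frac{\omega'}\omega\,r .
\]
If $r$ were below a small constant at some large $z$, it would reach zero. If it were above a large constant, it would blow up. The same argument applies at $-\infty$. Hence
\[
c\omega\le-b^*(z)\operatorname{sgn}z\le C\omega\qquad\text{for large }|z| .
\]
This gives $|f'|\le C\omega$. The Lyapunov functions $\cosh Kz$ give non-explosion and (a). Property (b), with limit $\chi(x)^2$, follows from the spectral gap.

For $z>z'$, the usual formula for one-dimensional diffusions reads
\[
\mathcal E(0,z,z')=\frac2{\beta^2}\int_{z'}^z\chi(x)^{-2}\int_x^\infty\omega(u)^2\chi(u)^2\,du\,dx,
\]
and the case $z<z'$ is symmetric. For large $x$ we have $(\omega\chi^2)'\le-c\omega^2\chi^2$, so the inner integral is at most $C\omega(x)\chi(x)^2$. Thus $\mathcal E(0,\cdot,\cdot)$ is continuous, vanishes on the diagonal, and grows at most exponentially in $z$, locally uniformly in $z'$. Finally,
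\[
\mathcal E(s,z,z')=\E_z\int_0^s\omega(Z_t)^2dt+\E_z\,\mathcal E(0,Z_s,z'),
\]
so (c) follows from (a).
\end{proof}

\end{document}
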